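\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setF}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{A sharp reverse minimax inequality\\ for the minimax joint spectral radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lower and upper minimax joint spectral radii $\mu\le\eta$ are the best growth rates of the products $A_nB_n\cdots A_1B_1$ that a controller choosing $B_i\in\setB$ can guarantee when it knows all the disturbances $A_i\in\setA$ and when it knows none of them. We ask how large the ratio $\eta/\mu$ can be if the matrices are real, $\setA$ is compact, and $\setB$ has at most $q\ge2$ elements. When $\setA$ is prescribed up to a linear isomorphism and the size of the matrices is free, we determine the best constant in the inequality $\eta\le C\mu$ exactly, in terms of negative moments of linear functionals on $\setA$. The same constant is best possible when either radius is replaced by the rate achievable with feedback.

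For convex sets $\setA$ of dimension $d\ge1$, the supremum of the ratio has order $d\,q\ln q$. For matrices depending affinely on a parameter from a compact set $E\subset[0,1]$ with at least two points, the best constant is finite if and only if $E$ has positive Hausdorff dimension. Finally, for convex sets of $(N\times M)$-matrices with fixed $N,M\ge2$ and all sufficiently large $q$, the supremum of the ratio has order $NM\,q\ln q$. Thus the logarithmic factor, which is absent for products of scalars, already occurs for $2\times2$ matrices.
\end{abstract}

\section{Introduction}

In a switching control system $x(n)=A_nB_nx(n-1)$, the matrices $A_n\in\setA$ represent disturbances of the plant and the matrices $B_n\in\setB$ are chosen by a controller. To describe the stabilizability of such systems, Kozyakin~\cite{Koz19} introduced the lower and upper minimax joint spectral radii
\begin{align*}
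\mu(\setA,\setB)&=\lim_{n\to\infty}\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|^{\frac1n},\\
\eta(\setA,\setB)&=\lim_{n\to\infty}\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|^{\frac1n}.
\end{align*}
The first is the rate available to a controller that knows the whole disturbance sequence in advance. The second is the rate available to one that never learns anything about it. The minimax inequality gives $\mu\le\eta$. In~\cite{Koz19} it is shown that this inequality can be strict and, using~\cite{Asarin16,Koz17}, that equality holds for the so-called hourglass sets of positive matrices. The problem of finding other cases of equality is also posed there.

We consider the opposite question, which does not seem to have been asked: \emph{how far apart can the two radii be?} In other words, how much can knowledge of the disturbances be worth to a controller that has only $q$ actions?

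Without assumptions on $\setA$ the ratio $\eta/\mu$ can be infinite. If, however, $\setA$ is a compact convex set of dimension $d\ge1$, as in models with polytopic or norm-bounded uncertainty, and $q\ge2$, then we prove that
\begin{equation}\label{E:intro}
\eta(\setA,\setB)\le 2d\,\kappa(q)\,\mu(\setA,\setB),\qquad\text{where } \kappa(q)\sim e\,q\ln q \text{ as } q\to\infty.
\end{equation}
The size of the matrices does not enter, and no positivity, invertibility or irreducibility is needed. For every $d$ and $q$, the constant is within a factor $8$ of the best one valid for matrices of all sizes. Inequality~\eqref{E:intro} follows from our main result, which gives the exact best constant for the class of all sets of matrices linearly isomorphic to a given compact set, convex or not.

The closest earlier result known to us is Ball's plank theorem~\cite{Ball91}. It implies that for any $q$ functionals of norm one on a finite-dimensional real normed space there is a point of the unit ball at which all of them have modulus at least $1/q$. In the present language, $\eta\le q\mu$ if the products $AB$ are scalars and $\setA$ is convex and symmetric about the origin. We show that for $2\times2$ matrices this fails even with $q$ replaced by any constant multiple of $q$.

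Related questions have been studied for other quantities. Ranade and Sahai~\cite{RS19} compute the value of side information for scalar systems with a random gain. Dettmann, Jungers and Mason~\cite{DJM20} bound the rate achievable by a switching controller that knows the initial state. They compare the number of control words with the measure of the set served by each word, and our upper bound uses the same counting principle. The game in which the controller and the disturbance move alternately was introduced in~\cite{Asarin16} and studied in~\cite{AGM24,AGMM25}. We also obtain the sharp comparison of its growth rate with $\mu$ and $\eta$. The sources of the other ideas we use are named where these ideas appear.

The paper is arranged as follows. Section~\ref{S:radii} recalls the definitions and their meaning for control. Section~\ref{S:main} states the main result, Theorem~\ref{T:main}. Section~\ref{S:classes} applies it to convex sets and to one-parameter families (Theorems~\ref{T:convex} and~\ref{T:dim}), and then treats matrices of a fixed size (Theorem~\ref{T:size}). Comments and open problems are collected in Section~\ref{S:comments}, and the theorems are proved in Section~\ref{S:proofs}.

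\section{Minimax joint spectral radii and stabilizability}\label{S:radii}

Throughout the paper, $\setA$ is a nonempty compact set of real $(N\times M)$-matrices and $q\ge2$ is an integer. Unless stated otherwise, $\setB$ is a nonempty set of at most $q$ real $(M\times N)$-matrices. Given a norm on $(N\times N)$-matrices, put
\begin{align*}
\mu_n(\setA,\setB)&=\max_{A_1,\dots,A_n}\ \min_{B_1,\dots,B_n}\|A_nB_n\cdots A_1B_1\|,\\
\nu_n(\setA,\setB)&=\min_{B_1}\max_{A_1}\cdots\min_{B_n}\max_{A_n}\|A_nB_n\cdots A_1B_1\|,\\
\eta_n(\setA,\setB)&=\min_{B_1,\dots,B_n}\ \max_{A_1,\dots,A_n}\|A_nB_n\cdots A_1B_1\|,
\end{align*}
where $A_i\in\setA$ and $B_i\in\setB$. The middle quantity describes feedback: the choice of $B_i$ may depend on $A_1,\dots,A_{i-1}$. Clearly $\mu_n\le\nu_n\le\eta_n$.

For a submultiplicative norm all three sequences are submultiplicative, because the controller can treat two consecutive time intervals separately. By Fekete's lemma their $n$th roots converge to their infima. The limits
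\[
\mu(\setA,\setB)\le\nu(\setA,\setB)\le\eta(\setA,\setB)
\]
are the same for all norms, since all norms are equivalent. The number $\nu$ is the growth rate of the finite-horizon values of the matrix multiplication game of~\cite{Asarin16,AGM24}.

For finite sets, two stabilizability criteria are proved in~\cite{Koz19}. The inequality $\mu<1$ holds if and only if every disturbance sequence admits a control sequence that drives the products to zero (\emph{path-dependent stabilizability}). The inequality $\eta<1$ holds if and only if a single periodic control sequence does this for all disturbances (\emph{path-independent periodic stabilizability}).

Any bound on $\eta/\mu$ has to involve both the geometry of $\setA$ and the number of controls.

\begin{example}
Let $N=1$ and $M=2$. If $\setA=\{(1,0),(0,1)\}$ and $\setB$ consists of the transposes of these two rows, then $\mu=0$ and $\eta=1$. The same values occur if $\setA$ is the unit disc and $\setB$ is the (infinite) unit circle.
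\end{example}

\section{The reverse minimax inequality}\label{S:main}

Let $K$ be a compact set spanning a finite-dimensional real vector space $V\ne\{0\}$.

\begin{definition}
A set of matrices $\setA$ has \emph{shape} $K$ if $\setA=\{A(x):x\in K\}$ for an injective linear map $A(\cdot)$ from $V$ to a space of real matrices of some size.
\end{definition}

Every compact set $\setA\ne\{0\}$ has a shape, namely $K=\setA$. Denote by $S_K$ the compact set of linear functionals $f$ on $V$ with $\max_{x\in K}|f(x)|=1$. For $s>0$ put
\begin{equation}\label{E:W}
W_s(K)=\inf_{\sigma}\ \sup_{f\in S_K}\int_K|f(x)|^{-s}\,d\sigma(x),
\end{equation}
where $\sigma$ runs over the Borel probability measures on $K$, and $0^{-s}=\infty$. Then put
\begin{equation}\label{E:C}
C(K,q)=\inf_{s>0}\bigl(q\,W_s(K)\bigr)^{\frac1s}.
\end{equation}
Both quantities lie in $[1,\infty]$, and $W_s(K)$ is nondecreasing in $s$. Analogues of~\eqref{E:W} with a logarithmic kernel are used in the study of linear polarization constants, see~\cite{CPR17}.

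\begin{theorem}\label{T:main}
\begin{enumerate}[\rm(i)]
\item If $\setA$ has shape $K$, $|\setB|\le q$ and $C(K,q)<\infty$, then $\eta_n(\setA,\setB)\le C(K,q)^n\mu_n(\setA,\setB)$ for every $n$ and every norm. In particular,
\[
\eta(\setA,\setB)\le C(K,q)\,\mu(\setA,\setB).
\]
\item If $1<c<C(K,q)\le\infty$, then there exist a set $\setA$ of shape $K$ consisting of diagonal matrices, and a set $\setB$ of $q$ matrices with entries $0$ and $1$, such that
\begin{alignat}{2}
\mu(\setA,\setB)&\le 1/c,&\qquad \nu(\setA,\setB)=\eta(\setA,\setB)&=1,\label{E:sharp1}\\
\nu(\setA,\setB^{\T})&\le 1/c,&\qquad \eta(\setA,\setB^{\T})&=1,\label{E:sharp2}
\end{alignat}
where $\setB^{\T}=\{B^{\T}:B\in\setB\}$.
\end{enumerate}
\end{theorem}

Thus, over all pairs with $\setA$ of shape $K$ and $|\setB|\le q$, each of the three inequalities
\[
\eta\le C\mu,\qquad \nu\le C\mu,\qquad \eta\le C\nu
\]
has the best constant $C=C(K,q)$. If $C(K,q)=\infty$, none of them holds with a finite constant. In~\eqref{E:sharp1} feedback is useless, and the whole gain comes from knowing the future. In~\eqref{E:sharp2} the same factor $c$ is gained by observing only the past.

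\begin{example}
Let $K$ be the Euclidean unit ball in $\R^d$, $d\ge2$. Taking $\sigma$ uniform on the unit sphere bounds $W_s(K)$ from above by the spherical mean of $|x_1|^{-s}$. Averaging uniformly over $f\in S_K$ bounds it from below by the same number. This mean is infinite for $s\ge1$, and its standard value for $s<1$ gives
\[
C(K,q)=\min_{0<s<1}\left(q\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{1-s}2)}{\sqrt\pi\,\Gamma(\frac{d-s}2)}\right)^{\frac1s}.
\]
\end{example}

\section{Convex sets, one-parameter families and matrices of fixed size}\label{S:classes}

Let $\kappa(q)$ be the unique root in $(e,\infty)$ of the equation
\[
\kappa=e\,q\ln\kappa .
\]
Then $\kappa(q)\sim e\,q\ln q$ as $q\to\infty$. By the dimension of a convex set we mean that of its affine hull. Write $\Delta_d=\{x\in\R^{d+1}:x_i\ge0,\ \sum_i x_i=1\}$. The sets of shape $\Delta_d$ are the convex hulls of $d+1$ linearly independent matrices.

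\begin{theorem}\label{T:convex}
If $K$ is convex and has dimension $d\ge1$, then $C(K,q)\le2d\,\kappa(q)$. Hence~\eqref{E:intro} holds whenever $\setA$ is a compact convex set of dimension $d$ and $|\setB|\le q$. On the other hand,
\[
C(\Delta_d,q)\ge\frac{d+1}{4}\,\kappa(q).
\]
\end{theorem}

For instance, let $\setA$ be a finite set whose convex hull $\co\setA$ has dimension $d\ge1$. Since $\eta(\setA,\setB)\le\eta(\co\setA,\setB)$, the condition $\mu(\co\setA,\setB)<1/(2d\kappa(q))$ implies path-independent periodic stabilizability. So if an informed controller can stabilize the convexified plant fast enough, then some periodic control stabilizes it with no information at all.

Convexity is not necessary for the constant to be finite. Let $E\subset[0,1]$ be a compact set with at least two points, and put $K_E=\{(1,t):t\in E\}\subset\R^2$. The sets of shape $K_E$ are the families $\{A'+tA'':t\in E\}$ with linearly independent $A'$ and $A''$.

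\begin{theorem}\label{T:dim}
Let $\alpha$ be the Hausdorff dimension of $E$. If $\alpha=0$, then $C(K_E,q)=\infty$ for all $q\ge2$. If $\alpha>0$, then $C(K_E,q)<\infty$ for all $q\ge2$, and
\[
\lim_{q\to\infty}\frac{\ln C(K_E,q)}{\ln q}=\frac1\alpha .
\]
\end{theorem}

The matrices constructed for Theorem~\ref{T:main}(ii) are very large, so one might suspect that the factor $\ln q$ in~\eqref{E:intro} disappears when their size is fixed. This happens only if one of the two sizes is $1$. Let $G(N,M,q)$ be the least constant $G$ such that $\eta(\setA,\setB)\le G\mu(\setA,\setB)$ for all compact convex sets $\setA$ of $(N\times M)$-matrices and all $\setB$ with $|\setB|\le q$.

\begin{theorem}\label{T:size}
If $\min\{N,M\}=1$, then $G(N,M,q)\le2NMq$. If $N,M\ge2$, then there is $q_0=q_0(N,M)$ such that
\[
10^{-3}\,NM\,q\ln q\le G(N,M,q)\le 6\,NM\,q\ln q\qquad\text{for } q\ge q_0 .
\]
The lower bound is achieved with matrices $B\in\setB$ of rank one and a set $\setA$ that is symmetric about the origin and does not depend on $q$.
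\end{theorem}

For $N=M=2$, the set $\setA$ in question consists of the rotations of the plane multiplied by numbers from $[0,1]$.

\section{Comments and open problems}\label{S:comments}

\begin{remark}
For polytopes, the growth of the ratio with $q$ is caused by cancellation. Suppose that $\setA$ is the convex hull of $p$ nonnegative matrices with arithmetic mean $\bar A$, and that the matrices of $\setB$ are nonnegative. Then $A\le p\bar A$ entrywise for all $A\in\setA$. Comparing an arbitrary disturbance with the constant disturbance $\bar A$ gives $\eta\le p\mu$, whatever the number of controls.
\end{remark}

Theorem~\ref{T:size} requires $q$ to be large compared with the size of the matrices. In the opposite regime, Theorem~\ref{T:convex} gives $G(N,N,2)=O(N^2)$, and we do not know whether this is sharp.

\begin{problem}
How fast does $G(N,N,2)$ grow as $N\to\infty$?
\end{problem}

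When the size is free, all three ratios $\eta/\mu$, $\nu/\mu$ and $\eta/\nu$ have the same supremum. For a fixed size we have proved a lower bound only for the first.

\begin{problem}
Is it true that $\eta(\setA,\setB)\le c_{N,M}\,q\,\nu(\setA,\setB)$ for all compact convex sets $\setA$ of $(N\times M)$-matrices and all $\setB$ with $|\setB|\le q$?
\end{problem}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Theorem~\ref{T:main}(i)}

Fix $s>0$ and a probability measure $\sigma$ on $K$ with $w:=\sup_{f\in S_K}\int|f|^{-s}d\sigma<\infty$. By homogeneity, every linear functional $g$ and every $y\in K$ satisfy
\[
\int_K|g(x)|^{-s}\,d\sigma(x)\le w\,|g(y)|^{-s},
\]
the inequality being trivial if $g(y)=0$. Applying this to one variable at a time, we find that every $n$-linear form $F$ on $V^n$ and every $y\in K^n$ satisfy
\begin{equation}\label{E:multi}
\int_{K^n}|F(x)|^{-s}\,d\sigma^{n}(x)\le w^n\,|F(y)|^{-s}.
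\end{equation}

We may assume that $\eta_n>0$. For $b=(B_1,\dots,B_n)\in\setB^n$ put $P_b(x)=A(x_n)B_n\cdots A(x_1)B_1$. By the definition of $\eta_n$, there is $y\in K^n$, depending on $b$, with $\|P_b(y)\|\ge\eta_n$. Choose a linear functional $\psi$ of norm one on the space of matrices with $\psi(P_b(y))=\|P_b(y)\|$. The form $F=\psi\circ P_b$ is $n$-linear and $|F(x)|\le\|P_b(x)\|$, so~\eqref{E:multi} gives
\[
\int_{K^n}\|P_b(x)\|^{-s}\,d\sigma^n(x)\le w^n\eta_n^{-s}.
\]
On the other hand, every $x\in K^n$ admits a $b$ with $\|P_b(x)\|\le\mu_n$. Therefore
\[
\mu_n^{-s}\le\int_{K^n}\sum_{b\in\setB^n}\|P_b(x)\|^{-s}\,d\sigma^n(x)\le(qw)^n\eta_n^{-s},
\]
that is, $\eta_n\le(qw)^{n/s}\mu_n$. It remains to take the infimum over $\sigma$ and $s$. \qed

\subsection{Proof of Theorem~\ref{T:main}(ii)}

We first construct a short list of sequences of functionals such that, on each disturbance sequence, some member of the list is small. The following lemma is a version of Berger's covering theorem from rate--distortion theory~\cite{Berger71}, and its proof follows the usual random coding method. We give the details because our alphabets are infinite and the distortion $\ln|f(x)|$ is unbounded.

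\begin{lemma}\label{L:cover}
Let $1<c<C(K,q)$. There is $\theta\in(0,1)$ such that, for every sufficiently large $n$, some set $\setF\subset S_K^n$ with $|\setF|\le q^{\theta n}$ satisfies
\[
\min_{(f_1,\dots,f_n)\in\setF}\ \prod_{i=1}^n|f_i(x_i)|\le c^{-n}\qquad\text{for all }(x_1,\dots,x_n)\in K^n.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: measures on $S_K$.} Choose $c_1$ with $c<c_1<C(K,q)$, and then $R\in(0,\ln q)$ so that $a:=R\ln c_1/\ln q>\ln c$. Since $W_s(K)\ge1$, for every $s>0$ we have
\begin{equation}\label{E:Wlower}
R+\ln W_s(K)\ge\frac{R}{\ln q}\ln\bigl(qW_s(K)\bigr)>sa.
\end{equation}
Choose $\delta>0$ with $a-\delta(R+2)\ge\ln c$, and put $s_j=1/(j\delta)$ for $j=1,2,\dots$. For $\eps\in(0,1)$ consider the continuous function
\[
h(x,f)=-\ln\max\{|f(x)|,\eps\}\in[0,\ln(1/\eps)],\qquad x\in K,\ f\in S_K.
\]
We claim that, if $\eps$ is small enough, then
\begin{equation}\label{E:trunc}
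\min_\sigma\max_{f\in S_K}\int_K e^{s_jh(x,f)}\,d\sigma(x)\ge e^{s_ja-R}\qquad\text{for all } j\ge1.
\end{equation}
This is trivial when $s_ja\le R$, so only finitely many $j$ need attention. Fix one of them. By~\eqref{E:Wlower} and monotone convergence, every $\sigma$ admits $f$ and $\eps$ for which the integral is strictly greater than $e^{s_ja-R}$. This strict inequality persists in a weak-$*$ neighbourhood of $\sigma$ and when $\eps$ is decreased. Compactness of the set of probability measures on $K$ proves the claim.

Fix such an $\eps$ and write $L=\ln(1/\eps)$. By the minimax theorem, a game with a continuous payoff on a product of compact metric spaces has a value and optimal mixed strategies, see, e.g.,~\cite{Sion58}. Hence~\eqref{E:trunc} yields probability measures $\tau_j$ on $S_K$ such that
\[
Z_j(x):=\int_{S_K}e^{s_jh(x,f)}\,d\tau_j(f)\ge e^{s_ja-R}\qquad\text{for all }x\in K.
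\]
Let $\tau_{j,x}$ be the probability measure with density $p_j(x,f)=e^{s_jh(x,f)}/Z_j(x)$ with respect to $\tau_j$. Note that $|\ln p_j|\le s_jL$. Denote by $H_j(x)$ and $D_j(x)$ the means of $h(x,\cdot)$ and $\ln p_j(x,\cdot)$ under $\tau_{j,x}$. Jensen's inequality and the identity $D_j=s_jH_j-\ln Z_j$ give
\begin{equation}\label{E:HD}
0\le D_j(x)\le s_jL,\qquad H_j(x)\ge a+j\delta\bigl(D_j(x)-R\bigr).
\end{equation}

\emph{Step 2: the choice of indices.} Fix $J$ with $s_JL\le R$. Start with the vector $(1,\dots,1)$ of length $n$ and increase its coordinates by one, one at a time in cyclic order, until $(J,\dots,J)$ is reached. This produces an ordered list of at most $Jn$ vectors.

Given $x\in K^n$, let $(j_1,\dots,j_n)$ be the first vector in the list for which
\[
D:=\sum_iD_{j_i}(x_i)\le nR.
\]
It exists because the last vector qualifies. We claim that
\begin{equation}\label{E:Hsum}
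\sum_iH_{j_i}(x_i)\ge n(a-\delta R)-JL.
\end{equation}
If the chosen vector is $(1,\dots,1)$, this follows at once from~\eqref{E:HD}. Otherwise the preceding vector differs from it in one coordinate and does not qualify, so $D\ge nR-s_1L$. All the $j_i$ belong to $\{j,j+1\}$ for some $j\le J$. Thus~\eqref{E:HD} gives
\[
\sum_iH_{j_i}(x_i)\ge na+j\delta(D-nR)+\delta\sum_{i:\,j_i=j+1}\bigl(D_{j_i}(x_i)-R\bigr)\ge na-JL-n\delta R,
\]
which is~\eqref{E:Hsum}.

\emph{Step 3: random choice of $\setF$.} With these indices, let $Q_x$ be the set of $(f_1,\dots,f_n)\in S_K^n$ satisfying
\[
\sum_ih(x_i,f_i)\ge n(a-\delta R-\delta),\qquad \sum_i\ln p_{j_i}(x_i,f_i)\le nR+n^{2/3}.
\]
Under the measure $\bigotimes_i\tau_{j_i,x_i}$, each of these sums has independent terms, bounded uniformly in $n$ and $x$. By~\eqref{E:Hsum}, the bound $D\le nR$ and Chebyshev's inequality, $Q_x$ has probability at least $\frac12$ for all large $n$, uniformly in $x$. The second condition defining $Q_x$ bounds the density of this measure on $Q_x$, whence
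\[
\Bigl(\bigotimes_i\tau_{j_i}\Bigr)(Q_x)\ge\tfrac12e^{-nR-n^{2/3}}.
\]
Let $\tau$ be the average of the measures $\bigotimes_i\tau_{j_i}$ over all vectors of the list. It does not depend on $x$, and $\tau(Q_x)\ge e^{-nR-o(n)}$ uniformly in $x$.

By uniform continuity, there is a finite set $X\subset K$, independent of $n$, such that each $y\in K$ has a point $y'\in X$ with $|h(y,f)-h(y',f)|\le\delta$ for all $f\in S_K$. Fix $\theta\in(R/\ln q,1)$, and form $\setF$ from $\lfloor q^{\theta n}\rfloor$ independent samples of $\tau$. The probability that $\setF$ misses $Q_x$ for some $x\in X^n$ is at most
\[
|X|^n\exp\bigl(-e^{n(\theta\ln q-R)-o(n)}\bigr),
\]
which is less than $1$ for large $n$. Choose $\setF$ meeting all these sets. Then every $x\in K^n$ admits an element of $\setF$ with
\[
\sum_ih(x_i,f_i)\ge n(a-\delta R-2\delta)\ge n\ln c.
\]
Since $|f_i(x_i)|\le e^{-h(x_i,f_i)}$, the lemma follows.
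\end{proof}

We now realize the list $\setF$ by matrices. The state of the system will be a shift register storing the recent controls, as in trellis source coding~\cite{VO74}. Block boundaries will be recognized by a synchronizing prefix, as in~\cite{Gilbert60}.

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
Let $\ell$ be large, put $n=\ell^2+\ell+1$, and take $\setF$ from Lemma~\ref{L:cover}. Call a word over $\{1,\dots,q\}$ a \emph{block} if it has the form
\[
1^{\ell}\;2y_1\;2y_2\cdots2y_\ell\;2,
\]
where $1^\ell$ is a run of $\ell$ ones and $y_1,\dots,y_\ell$ are arbitrary words of length $\ell-1$. Blocks have length $n$, and for large $\ell$ their number $q^{\ell^2-\ell}$ is at least $q^{\theta n}$. Fix a map $\Phi$ from the set of blocks onto $\setF$. In a concatenation of blocks, the word $1^\ell$ occurs only at the beginnings of blocks.

To each word $w$ of length $2n$ we attach a functional $\varphi_w\in S_K$. Suppose first that $w$ is a contiguous subword of a concatenation of blocks. Then it contains $1^\ell$, so it determines the positions of the block boundaries. If its last letter is the $i$th letter of a block, $1\le i\le n$, then the preceding block $z$ lies entirely in $w$. In this case let $\varphi_w$ be the $i$th component of $\Phi(z)$. For the remaining words, choose the $\varphi_w\in S_K$ so that they span the dual space of $V$. For large $\ell$ there are enough such words, since they include all words without two consecutive ones.

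On the space with basis $\{e_w\}$ indexed by the words of length $2n$, define
\[
A(x)e_w=\varphi_w(x)e_w,\qquad B(j)e_{w_1w_2\dots w_{2n}}=e_{w_2\dots w_{2n}j},\quad j=1,\dots,q.
\]
The map $A(\cdot)$ is linear and injective, so $\setA=\{A(x):x\in K\}$ has shape $K$. Put $\setB=\{B(1),\dots,B(q)\}$, and let $\|\cdot\|_1$ be the maximum absolute column sum. For $P=A(x_T)B(b_T)\cdots A(x_1)B(b_1)$ with $x_t\in K$, we have
\begin{equation}\label{E:register}
\|Pe_w\|_1=\prod_{t=1}^T|\varphi_{w(t)}(x_t)|\le1,
\end{equation}
where $w(t)$ consists of the last $2n$ letters of $wb_1\dots b_t$.

Fix any $w$. Once $b_1,\dots,b_t$ are known, one can choose $x_t\in K$ with $|\varphi_{w(t)}(x_t)|=1$. Hence $\nu_T=\eta_T=1$ for all $T$.

Now let $T=kn$ with $k\ge3$, and let $x_1,\dots,x_T\in K$ be given. Cut this sequence into $k$ segments of length $n$. Take $b_1\dots b_T$ to be a concatenation of blocks $z_1\dots z_k$, where $z_k$ is fixed in advance and, for $r<k$, the element $\Phi(z_r)$ gives a product at most $c^{-n}$ on segment number $r+1$. For $t>2n$, the word $w(t)$ is a subword of $z_1\dots z_k$. Thus each of the segments $3,\dots,k$ contributes a factor at most $c^{-n}$ to~\eqref{E:register}, for every $w$. Consequently
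\begin{equation}\label{E:decay}
\|P\|_1\le c^{-(k-2)n}.
\end{equation}
Letting $k\to\infty$ gives $\mu(\setA,\setB)\le1/c$, and~\eqref{E:sharp1} is proved.

Observe that in this rule $b_t$ depends only on those $x_{t'}$ with $t'>t$. A product of $T+1$ steps for the pair $\{\setA,\setB^{\T}\}$ can be written as
\[
A(x_0)\,P^{\T}B(b_{T+1})^{\T}=\bigl(B(b_{T+1})\,P\,A(x_0)\bigr)^{\T},
\]
and its factors are selected in the order $b_{T+1},x_T,b_T,\dots,x_1,b_1,x_0$. For this pair the same rule is therefore a feedback strategy. In the norm $Y\mapsto\|Y^{\T}\|_1$, estimate~\eqref{E:decay} gives $\nu_{T+1}(\setA,\setB^{\T})\le c^{-(k-2)n}$, so $\nu(\setA,\setB^{\T})\le1/c$. If instead all the $b_t$ are fixed in advance, then $x_0,\dots,x_T$ can be chosen so that a given column of $B(b_{T+1})PA(x_0)$ has norm one. No column has a larger norm, so $\eta_{T+1}(\setA,\setB^{\T})=1$. This proves~\eqref{E:sharp2}.
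\end{proof}

\subsection{Proofs of Theorems~\ref{T:convex} and~\ref{T:dim}}

\begin{proof}[Proof of Theorem~\ref{T:convex}]
Write $\kappa=\kappa(q)$. On $(0,1)$ the function $(1-s)\kappa^s$ attains its maximum at $s=1-1/\ln\kappa$, and this maximum equals $\kappa/(e\ln\kappa)=q$. Therefore
\begin{equation}\label{E:kappa}
\kappa(q)=\min_{0<s<1}\Bigl(\frac{q}{1-s}\Bigr)^{\frac1s}.
\end{equation}

Let $\sigma$ be the normalized $d$-dimensional Lebesgue measure on $K$, and let $f\in S_K$. Changing the sign of $f$ if necessary, we have $f(z)=1$ for some $z\in K$. For $0<t<1$, the homothety with centre $z$ and ratio $r=(1-t)/(1+t)$ maps $K\cap\{f>-t\}$ into $K\cap\{f>t\}$. Hence $\sigma\{f>t\}\ge r^d\sigma\{f>-t\}$, and
\begin{equation}\label{E:smallball}
\sigma\{|f|<t\}\le1-r^d\le d(1-r)\le2dt.
\end{equation}
For $t\ge1$ the final bound is trivial. For $0<s<1$ it follows that
\[
\int_K|f|^{-s}\,d\sigma\le\int_0^\infty\min\{1,\,2d\,u^{-1/s}\}\,du=\frac{(2d)^s}{1-s}.
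\]
By~\eqref{E:kappa}, $C(K,q)\le2d\kappa(q)$. Theorem~\ref{T:main}(i) with $K=\setA$ then gives~\eqref{E:intro}.

For $K=\Delta_d$, consider the functionals $f(x)=x_i-tx_j$ with $i\ne j$ and $t\in[0,1]$. They belong to $S_K$. Fix $0<s<1$ and $x\in\Delta_d$. If $x_i\le x_j$ and $x_j>0$, then with $u=x_i/x_j$ we have
\begin{align*}
\int_0^1|x_i-tx_j|^{-s}dt&=\frac{u^{1-s}+(1-u)^{1-s}}{(1-s)\,x_j^{s}}\ge\frac{(x_i+x_j)^{-s}}{1-s},\\
\int_0^1|x_j-tx_i|^{-s}dt&\ge(x_i+x_j)^{-s}.
\end{align*}
Since $1-s/2\ge2^{-s}$, the mean of the two integrals is at least $(2(x_i+x_j))^{-s}/(1-s)$. If $x_i=x_j=0$, both are infinite. The mean of $x_i+x_j$ over all pairs is $2/(d+1)$. By Jensen's inequality, the mean of $|f(x)|^{-s}$ over $i\ne j$ and $t$ is therefore at least
\[
\frac{1}{1-s}\Bigl(\frac{d+1}{4}\Bigr)^s
\]
for every $x\in\Delta_d$. Integrating with respect to an arbitrary probability measure on $\Delta_d$ shows that $W_s(\Delta_d)$ is at least this number. By monotonicity, $W_s(\Delta_d)=\infty$ for $s\ge1$. The lower bound now follows from~\eqref{E:kappa}.
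\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dim}]
We use two classical facts, see~\cite[Chapter~8]{Mattila95}. If $0<s'<\alpha$, then by Frostman's lemma $E$ carries a probability measure $\sigma$ with $\sigma([u-r,u+r])\le\mathrm{const}\cdot r^{s'}$ for all $u\in\R$ and $r>0$. Conversely, if $E$ carries a probability measure with $\iint|t-u|^{-s}d\sigma(t)\,d\sigma(u)<\infty$, then $s\le\alpha$.

The elements of $S_{K_E}$ are the functions $f(t)=a+bt$ with $\max_E|f|=1$. If $|b|\le\frac12$, then $|f|\ge\frac12$ on $E$. Otherwise $|f(t)|\ge\frac12|t+a/b|$. For $0<s<s'<\alpha$, a Frostman measure satisfies $\sup_{u\in\R}\int|t-u|^{-s}d\sigma(t)<\infty$. Hence $W_s(K_E)<\infty$ for $0<s<\alpha$.

Now suppose that $W_s(K_E)<\infty$, and take $\sigma$ for which the supremum in~\eqref{E:W} is finite. Apply this bound to $f(t)=(t-u)/m_u$, where $m_u=\max_{t\in E}|t-u|\ge\frac12\diam E$. We find that $\int|t-u|^{-s}d\sigma(t)$ is bounded in $u$, and so $s\le\alpha$.

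If $\alpha=0$, all the $W_s(K_E)$ are thus infinite. If $\alpha>0$, then for each $s\in(0,\alpha)$
\[
q^{1/\alpha}\le C(K_E,q)\le W_s(K_E)^{1/s}q^{1/s}<\infty.
\]
Taking logarithms and letting first $q\to\infty$ and then $s\to\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{T:size}}

\emph{Upper bounds.} The dimension $d$ of $\setA$ is at most $NM$. If $d=0$, then $\eta=\mu$, so let $d\ge1$. Theorem~\ref{T:convex} gives $G(N,M,q)\le2NM\kappa(q)$. Since $2e<6$, this is at most $6NMq\ln q$ for large $q$.

If $N=1$, the factors $AB$ are scalars, so $\mu=\max_A\min_B|AB|$ and $\eta=\min_B\max_A|AB|$. Assume that $\eta>0$, and let $0<t<1/(2dq)$. By~\eqref{E:smallball}, each of the at most $q$ sets $\{A\in\setA:|AB|<t\eta\}$, $B\in\setB$, has normalized measure less than $1/q$. They do not cover $\setA$, so $\mu\ge t\eta$. Hence $\eta\le2dq\mu$. If $M=1$, the product equals $A_nB_1\prod_{i=1}^{n-1}(B_{i+1}A_i)$, and the same argument applies to the scalars $BA$.

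\medskip
\emph{The construction.} Let $N,M\ge2$, and put $N'=\lfloor N/2\rfloor$ and $M'=\lfloor M/2\rfloor$. From now on $N$ and $M$ are fixed and $q\to\infty$. We shall construct pairs with
\begin{equation}\label{E:goal}
\eta(\setA,\setB)=1,\qquad \mu(\setA,\setB)\le\frac{32\pi+o(1)}{N'M'\,q\ln q}.
\end{equation}
This suffices, because $N'M'\ge NM/9$ and $288\pi<1000$. Adding zero rows and columns does not change the radii, so in proving~\eqref{E:goal} we may assume that $N=2N'$ and $M=2M'$. Decreasing $q$ by less than $N'$, we may also assume that $q=N'g$ for an integer $g$.

Identify $\R^N$ with $\mathbb{C}^{N'}$ and $\R^M$ with $\mathbb{C}^{M'}$. We keep the real inner product $\langle\cdot,\cdot\rangle$ and use Euclidean operator norms. Let $\setA$ be the set of complex $(N'\times M')$-matrices $Z=(z_{aa'})$ with
\[
\|Z\|_*:=\sum_{a,a'}|z_{aa'}|\le1,
\]
regarded as real $(N\times M)$-matrices. Note that $\|Z\|\le\|Z\|_*$.

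Let $v_k=e^{\mathrm{i}\beta_k}e_{a_k}\in\mathbb{C}^{N'}$, $k=1,\dots,q$, where $(\beta_k,a_k)$ runs through all pairs with $\beta_k\in\{0,\pi/g,\dots,(g-1)\pi/g\}$ and $1\le a_k\le N'$. Let $u_k=e^{\mathrm{i}\omega_k}e_{a'_k}\in\mathbb{C}^{M'}$, where the pairs $(\omega_k,a'_k)$ are independent and uniformly distributed in $[0,2\pi)\times\{1,\dots,M'\}$. The random set $\setB$ consists of the rank-one maps
\[
B(k)\colon y\mapsto\langle v_k,y\rangle u_k,\qquad k=1,\dots,q.
\]
With the convention $\arg0=0$, we have
\begin{equation}\label{E:cos}
\langle v_k,Zu_j\rangle=|z|\cos(\arg z+\omega_j-\beta_k),\qquad\text{where } z=z_{a_ka'_j},
\end{equation}
and
\begin{equation}\label{E:path}
\|Z_{n+1}B(k_n)\cdots Z_2B(k_1)Z_1B(k_0)\|=\|Z_{n+1}u_{k_n}\|\prod_{t=1}^n|\langle v_{k_t},Z_tu_{k_{t-1}}\rangle|.
\end{equation}
For $Z_t\in\setA$, every factor on the right is at most one. For given $k_0,\dots,k_n$, all of them can be made equal to one by choosing each $Z_t$ with a single nonzero entry. Thus $\eta(\setA,\setB)=1$ for every outcome.

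Put
\[
m=\lfloor q^{1/4}\rfloor,\quad n=\lceil\ln^2q\rceil,\quad I=\{m,m+1,\dots,m^2-1\},\quad \Lambda=\sum_{r\in I}\frac1r\ge\ln m,
\]
and
\[
\lambda=\frac{8\pi}{N'M'q\Lambda},\qquad \gamma=4\pi+N'.
\]
The controller will keep a ranked list of candidate control sequences, where the candidate of rank $r$ has a product at most $r\lambda^t$ at time $t$. This candidate supplies a share proportional to $1/r$ of the next list, and the harmonic sum $\Lambda$ produces the logarithm. The idea is suggested by the front speed $\ln q+\ln\ln q$ in the Brunet--Derrida model of directed polymers on $q$ sites~\cite{BD04}. In that model the randomness is renewed at each step. Here a single set $\setB$ has to serve at all times and against all disturbances.

\begin{lemma}\label{L:population}
Let $q$ be large enough in terms of $N$ and $M$, and fix $Z_1,\dots,Z_n\in\setA$. With probability at least $1-nm^2e^{-m/(4\gamma)}$, there are indices $k_0,\dots,k_n$ such that
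\[
\prod_{t=1}^n|\langle v_{k_t},Z_tu_{k_{t-1}}\rangle|\le m\lambda^n.
\]
\end{lemma}

\begin{proof}
The \emph{weight} of a path $k_0,\dots,k_t$ is the product of the first $t$ factors above. A \emph{generation at time $t$} is a family of distinct indices $(j_r)_{r\in I}$ such that each $j_r$ is the endpoint $k_t$ of a path of weight at most $r\lambda^t$. It is enough to construct a generation at time $n$ and take $r=m$.

We reveal the random vectors $u_k$ one at a time, and we \emph{mark} certain indices. A vector $u_k$ is revealed only after $k$ has been marked. When a generation is formed, its members will be marked, but their vectors will not yet have been revealed. At time $0$, choose any $|I|$ distinct indices and mark them. They form a generation, since a path of length zero has weight one.

Suppose that a generation $(j_r)$ at time $t<n$ has been formed. Call an entry of $Z=Z_{t+1}$ \emph{small} if its modulus is at most $2/(N'M')$. At least half of the entries are small. Process the ranks $r\in I$ in increasing order, as follows. Reveal $u_j$ for $j=j_r$. For each $y\in I$, let $U_{r,y}$ be the set of currently unmarked indices $k$ such that $z=z_{a_ka'_j}$ is small and
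\[
|\cos(\arg z+\omega_j-\beta_k)|\le\delta_{r,y}:=\frac{4\pi y}{rq\Lambda}.
\]
These sets increase with $y$. Mark all elements of the largest one, and pass to the next $r$. By~\eqref{E:cos}, appending any $k\in U_{r,y}$ to the path leading to $j_r$ gives a path of weight at most
\begin{equation}\label{E:child}
r\lambda^t\cdot\frac{2}{N'M'}\cdot\delta_{r,y}=y\lambda^{t+1}.
\end{equation}

We first bound $|U_{r,y}|$ from above. For large $q$ we have $\Lambda\ge1$ and $\delta_{r,y}\le4\pi m/q\le1$. For $\delta\le1$, the condition $|\cos\vartheta|\le\delta$ defines an arc of $\R/\pi\mathbb{Z}$ of length $2\arcsin\delta\in[2\delta,\pi\delta]$. For each of the $N'$ values of $a_k$, the angles $\beta_k$ have spacing $\pi/g$. Hence
\begin{equation}\label{E:maxchildren}
|U_{r,y}|\le N'(g\delta_{r,y}+1)=\frac{4\pi y}{r\Lambda}+N'\le\frac{\gamma y}{m}.
\end{equation}
In particular, the total number of indices marked during all $n$ steps is at most $m^2+n\gamma m^3$, which is at most $q/4$ for large $q$.

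Next we bound $|U_{r,y}|$ from below on average. Condition on everything revealed before $u_j$, where $j=j_r$. This determines $j$ and the set of marked indices, while $(\omega_j,a'_j)$ remains uniformly distributed. The probabilities that $z_{a_ka'_j}$ is small sum to at least $q/2$ over all $k$, and hence to at least $q/4$ over the unmarked $k$. Given $a'_j$, the condition on the cosine has probability at least $2\delta_{r,y}/\pi$. So the conditional expectation of $|U_{r,y}|$ is at least
\begin{equation}\label{E:meanchildren}
\frac q4\cdot\frac{2\delta_{r,y}}{\pi}=\frac{2y}{r\Lambda}.
\end{equation}

Fix $y\in I$ and put $X_r=m|U_{r,y}|/(\gamma y)$. By~\eqref{E:maxchildren}, $0\le X_r\le1$, so $e^{-X_r}\le1-(1-e^{-1})X_r$. The bounds~\eqref{E:meanchildren} sum to $2y$ over $r\in I$. Successive conditioning therefore shows that, given the history up to the start of the step,
\[
\mathbb{E}\exp\Bigl(-\sum_{r\in I}X_r\Bigr)\le\exp\Bigl(-(1-e^{-1})\frac{2m}{\gamma}\Bigr).
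\]
By Markov's inequality, under the same conditioning,
\[
\mathbb{P}\Bigl\{\sum_{r\in I}|U_{r,y}|<y\Bigr\}=\mathbb{P}\Bigl\{\sum_{r\in I}X_r<\frac m\gamma\Bigr\}\le e^{-(1-2/e)m/\gamma}\le e^{-m/(4\gamma)}.
\]

Because of the marking, sets $U_{r,y}$ with different $r$ are disjoint. Thus, except on an event of conditional probability at most $m^2e^{-m/(4\gamma)}$, the union $\bigcup_rU_{r,y}$ has at least $y$ elements for every $y\in I$. In that case we can choose distinct indices $j'_y\in\bigcup_rU_{r,y}$ successively for $y=m,m+1,\dots,m^2-1$, each time taking the least available one. By~\eqref{E:child}, they form a generation at time $t+1$. They were unmarked at the start of the step, so their vectors have not been revealed. Summing the failure probabilities over the $n$ steps proves the lemma.
\end{proof}

\emph{Passing to all disturbances.} Put $\eps=\lambda^n/n$. The set $\setA$ is the unit ball of the norm $\|\cdot\|_*$ in a real space of dimension $2N'M'$. It therefore contains an $\eps$-net for this norm with at most $(3/\eps)^{2N'M'}$ points. Since $\ln(1/\lambda)=O(\ln q)$, the number of sequences of $n$ points of the net is at most $\exp(O(\ln^5q))$. The failure probability in Lemma~\ref{L:population} is at most $\exp(-q^{1/4}/(5\gamma))$ for large $q$. Hence some outcome $\setB$ satisfies the conclusion of the lemma for all these sequences at once. Fix it.

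Replace arbitrary $Z_1,\dots,Z_n\in\setA$ by nearest points of the net. Each of the $n$ factors $|\langle v_{k_t},Z_tu_{k_{t-1}}\rangle|$ lies in $[0,1]$ and changes by at most $\eps$, so their product changes by at most $n\eps=\lambda^n$. By~\eqref{E:path},
\[
\mu_{n+1}(\setA,\setB)\le(m+1)\lambda^n.
\]
The norm is submultiplicative, $\ln((m+1)/\lambda)=O(\ln q)$, and $n\ge\ln^2q$. Consequently
\[
\mu(\setA,\setB)\le\mu_{n+1}(\setA,\setB)^{\frac1{n+1}}\le\lambda\Bigl(\frac{m+1}{\lambda}\Bigr)^{\frac1{n+1}}=(1+o(1))\,\lambda .
\]
Since $\Lambda\ge\ln m=(\frac14-o(1))\ln q$, this gives~\eqref{E:goal} and completes the proof. \qed

\end{document}
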